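# On the uniform doubly logarithmic complexity of a Newton/barrier method for semidefinite and related convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence theorems for barrier methods take effect only when the barrier parameter is below a threshold that depends on the data. We show that no threshold is needed for a large class of convex programs. We add one device to the Newton/barrier method: an earlier displacement is repeated in the coordinates given by the Cholesky factor of the barrier Hessian. Consider a problem in $n$ variables with a $\nu$-self-concordant barrier and a nonempty bounded solution set. Started near the central path, and in exact arithmetic, the method reduces the barrier parameter by a factor $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon)+\log n)$ derivative evaluations. If the barrier gradient is rational of degree $d$ and the central curve has degree $\delta\le d^n$, the count is also $O(\sqrt\nu\,n^3d\,\delta^2\log(n\nu\log(1/\varepsilon)))$, with an absolute constant. Strict complementarity, nondegeneracy and condition numbers play no role. For semidefinite, second-order cone and convex quadratically constrained programs, this is $\log\log(1/\varepsilon)$ times a factor that depends only on the dimensions, in general exponentially. A uniform $O(\log\log(1/\varepsilon))$ bound also holds on every family of such problems definable in a polynomially bounded o-minimal structure.

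## 1. Introduction

Our subject is the convex program

$$\min\ c^Tx\quad\text{subject to}\quad x\in Q, \tag{1}$$

where $Q\subset\mathbb R^n$ is closed and convex and has a $\nu$-self-concordant barrier $F$. The barrier function for (1) is

$$P(x;\mu)=c^Tx+\mu F(x), \tag{2}$$

and its minimizers $x(\mu)$, $\mu>0$, form the central path. The Newton/barrier method approximates $x(\mu)$ by Newton's method for a decreasing sequence of values of $\mu$.

Two kinds of guarantee are known for methods of this type. The global theory [20] reduces $\mu$ by a factor $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps, whatever the data. The local theory gives a much faster rate. For example, S. Wright [28] proved superlinear convergence for nonlinear programs with a linear objective under nondegeneracy, strict complementarity and second-order sufficiency. The local guarantee, however, starts only when $\mu$ is sufficiently small. Even with two variables and two constraints, the threshold can be arbitrarily close to zero. So for a prescribed $\varepsilon$, the local theory does not improve the worst-case bound.

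We prove a bound that has the rate of the local theory and is independent of the data, like the global one. The method uses the Cholesky factorization $\nabla^2F(x)=U(x)^TU(x)$ that is computed for each Newton step. Suppose that $x_-$ and $x$ approximate $x(\mu_-)$ and $x(\mu)$, and that $\mu_+/\mu=\mu/\mu_-$. Our basic estimate of $x(\mu_+)$ is

$$x+U(x)^{-1}U(x_-)(x-x_-). \tag{3}$$

In Sect. 4, we show that the error in (3) is controlled by the variation of two bounded functions: the velocity of the path and the rate of change of $U$, both expressed in Cholesky coordinates.

In Sect. 5, we show that when $\nabla F$ is rational, these functions are nearly constant except near a bounded number of values of $\mu$. The data determine where these transitions occur. Their number, and the rate at which their effect decays, are bounded in terms of $n$, $\nu$ and algebraic degrees alone.

In Sect. 6, we combine (3) with a rule for doubling and halving the step, obtaining Algorithm CX, and prove our main result, Theorem 3. Assume that the solution set of (1) is nonempty and bounded and that the starting point is near the path. Then the algorithm always reduces $\mu$ by a factor $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon)+\log n)$ derivative evaluations. If $\nabla F$ is rational of degree $d$ and the path lies on an algebraic curve of degree $\delta$, it needs only

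$$O\big(\sqrt\nu\,n^3d\,\delta^2\,\log(n\nu\log(1/\varepsilon))\big) \tag{4}$$

evaluations. The algorithm does not use $d$ or $\delta$. For a linear matrix inequality of order $m\ge2$, the bound (4) is $m^{O(n)}\log\log(1/\varepsilon)$. For $m$ convex quadratic or second-order cone constraints it is $(m+n)^{O(\min(m,n))}\log\log(1/\varepsilon)$, so the factor is polynomial when either dimension is fixed.

Theorem 3 also covers barriers that are not algebraic, with constants that are uniform in the data but not explicit. For problems of fixed dimensions, it gives $O(\log\log(1/\varepsilon))$ evaluations for power cones with fixed real exponents, and $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for exponential cones.

Section 7 gives two lower bounds. The order $\log\log(1/\varepsilon)$ is optimal for algorithms that use arithmetic and square roots. Methods whose steps stay in a wide neighborhood of the path need $\Omega(\log(1/\varepsilon))$ steps in the worst case, even on problems that satisfy the assumptions of [28].

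Section 2 reviews earlier work, and Sect. 3 states our assumptions. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm and $\log$ the natural logarithm. Constants in $O(\cdot)$ are absolute unless we say otherwise. Arithmetic is exact.

## 2. Motivation

Extrapolation along the central path goes back to Fiacco and McCormick [9]. Wright [28] showed that, for a linear objective and a regular solution, a shortened Newton step serves the same purpose. In his analysis, the first step after a reduction of $\mu$ lands so far inside the domain of quadratic convergence that a bounded number of Newton steps restores the accuracy needed for the next reduction. We use the same mechanism, with a different first step.

Much later work has weakened the regularity assumptions. Monteiro and Wright [18] showed that a broad class of first-order methods cannot converge superlinearly without strict complementarity. For linear complementarity problems, higher-order methods avoid this obstacle [24]. For semidefinite programs, Luo, Sturm, and Zhang [14] obtained superlinear convergence under strict complementarity. Nesterov and Tunçel [21] treated barriers with negative curvature, assuming a sharp solution and a boundedness condition along the path.

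Basu and Mohammad-Nezhad [3] bounded the exponent $\rho$ for which the substitution $\mu\mapsto\mu^\rho$ makes a semidefinite central path analytic at zero. Recently, Mohammad-Nezhad, Sampourmahani, and Terlaky [16] used such an exponent to obtain superlinear convergence without strict complementarity, with derivatives of order at least $\rho$ and a regularity condition on the predictor. Their bound counts $O(\log\log(1/\varepsilon))$ iterations after an instance-dependent value $\mu_{\rm loc}$ has been reached. The fast rates in all these papers are asymptotic. The bound (4) implies a doubly exponential decrease of $\mu$ on each instance without such hypotheses, and it has no instance-dependent term.

Bounds that avoid part or all of the data are known for linear programming. The bound of Vavasis and Ye [25] depends only on the constraint matrix. Monteiro and Tsuchiya [17] proved a similar bound, plus a doubly logarithmic term, for a standard predictor-corrector method. Allamigeon et al. [1] gave a method that needs $O(2^mm^{1.5}\log m)$ iterations for $m$ inequalities, and exponential dependence on the dimension is unavoidable for a broad class of path-following methods [2]. The upper bounds rest on the fact that a linear programming path consists of boundedly many nearly straight pieces. This fails once a single constraint is curved (Proposition 2). Theorem 1 gives a nonlinear substitute, in which orbits of one-parameter groups of affine maps take the place of straight lines.

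For nonlinear problems, Ye [29] obtained a doubly logarithmic bound for minimizing a quadratic over a ball. Renegar [22, 23] showed that elimination followed by univariate root finding approximates solutions of general semialgebraic problems with doubly logarithmic dependence on the accuracy. Thus this order of arithmetic complexity is known for explicitly given algebraic problems, by algorithms that manipulate polynomials of exponential degree. What is new here is that a barrier method attains it. The method sees only the gradient and Hessian of $F$, keeps the polynomial short-step bound, and applies also to non-algebraic problems.

Several of our tools come from elsewhere. The degree of the central curve is studied in [7, 12]. Moving a vector by keeping its coordinates in a field of orthonormal frames, as in (3), is known in Riemannian optimization as transport by parallelization [13]. The use of annuli and omitted values in Theorem 1 is a one-variable instance of ideas of Binyamini and Novikov [4]. O-minimality was applied to the convergence of central paths in [10].

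## 3. Assumptions

We assume that $Q$ has nonempty interior and that the solution set of (1) is nonempty and bounded. The optimal value is $f^*$. The barrier $F$ is convex and $C^3$ on $\operatorname{int}Q$, and tends to infinity at the boundary. With $H=\nabla^2F$, $\|v\|_x=(v^TH(x)v)^{1/2}$, and $\|\cdot\|_x^*$ the dual norm, it satisfies

$$|D^3F(x)[u,v,v]|\le2\|u\|_x\|v\|_x^2,\qquad \|\nabla F(x)\|_x^*\le\sqrt\nu, \tag{5}$$

where $\nu\ge1$. Under these assumptions $H$ is positive definite and $x(\mu)$ exists for every $\mu>0$. We write $H=U^TU$, where $U$ is upper triangular with positive diagonal.

The Newton step for (2) and the Newton decrement are

$$x_+=x-H(x)^{-1}\big(c/\mu+\nabla F(x)\big),\qquad \lambda(x;\mu)=\|c/\mu+\nabla F(x)\|_x^*.$$

We use the following standard facts; see [19, Chap. 4] and [20].

- **(F1)** If $r=\|y-x\|_x<1$, then $y\in\operatorname{int}Q$ and $(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)$ for all $v$.
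- **(F2)** If $\lambda=\lambda(x;\mu)\le1/4$, then $\lambda(x_+;\mu)\le2\lambda^2$, $\ \|x-x(\mu)\|_x\le\lambda/(1-\lambda)$, and $c^Tx-f^*\le2\nu\mu$.
- **(F3)** If $r=\|y-x(\mu)\|_{x(\mu)}<1$, then $\lambda(y;\mu)\le r/(1-r)^2$.
- **(F4)** $\nabla F(x)^T(y-x)\le\nu$ for all $y\in Q$.

An *evaluation* either computes $\nabla F$, $H$ and $U$ at one point, or finds that the point is not in $\operatorname{int}Q$.

We measure progress in units of short steps. Given $\mu_0>0$, define for real $t$

$$\mu_t=\mu_0e^{ht},\qquad h=\pm\log\Big(1+\frac1{10\sqrt\nu}\Big),\qquad \frac1{11\sqrt\nu}\le|h|\le\frac1{10\sqrt\nu}. \tag{6}$$

The negative sign is used for optimization and the positive sign for initialization. The analysis is the same for both.

If $\lambda(x;\mu_t)\le0.1$, then (5) gives

$$\lambda(x;\mu_{t+1})\le e^{-h}\lambda(x;\mu_t)+|e^{-h}-1|\sqrt\nu\le0.21.$$

By (F2), one Newton step for $P(\cdot;\mu_{t+1})$ brings the decrement below $0.1$ again. We call this a *short step*.

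We consider two kinds of additional structure. First, we say that $\nabla F$ is *rational of degree $d$* if $\nabla F=g/p$, where $p$ is a polynomial of degree at most $d$ with no zero in $\operatorname{int}Q$, and $g$ is a vector of polynomials of degree at most $d-1$. The main example is $F=-\log p$. It includes the usual barriers for strictly feasible linear, convex quadratic, second-order cone, semidefinite and hyperbolic constraints.

In this case the points $(x(\mu),\mu)$ lie in the variety $\{p(x)c+\mu g(x)=0\}\subset\mathbb C^{n+1}$. Since $H$ is nonsingular, the variety is a smooth curve near each of them. By connectedness they all lie on one irreducible component $\mathcal C$. We call it the *central curve* and denote its degree by $\delta$.

**Lemma 1.** *If $\nabla F$ is rational of degree $d$, then $\delta\le d^n$. If $F=-\sum_{i=1}^m\log q_i$, where each $q_i$ has degree at most two and $m<n$, then also $\delta\le n(2n+1)^{2m}$.*

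*Proof.* Bézout's inequality [11] bounds the degree of each component of a variety by the product of the degrees of its defining equations. This gives the first claim.

For the second, put $y_i=\mu/q_i(x)$ and $G(y)=-\sum_iy_i\nabla^2q_i$. The path is described by

$$G(y)x=\sum_iy_i\nabla q_i(0)-c,\qquad y_iq_i(x)=\mu\quad(i=1,\dots,m).$$

Fix a point of the path. There $\mu H-G(y)$ has rank at most $m$, so $G(y)$ has a nonsingular submatrix of order $n-m$. Cramer's rule expresses $n-m$ coordinates of $x$ in terms of $y$ and the other $m$ coordinates. Thus $(x,\mu)$ is a rational function of $2m+1$ unknowns, with numerators and a common denominator of degree at most $n$.

After substitution, the remaining $2m$ equations become polynomial equations of degree at most $2n+1$. Near the chosen point they define a curve that corresponds to $\mathcal C$. This curve has degree at most $(2n+1)^{2m}$, and the rational map multiplies the degree by at most $n$. $\square$

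The second kind of structure is definability in an o-minimal expansion of the real field [8]. A *definable family* consists of problems $(c_u,Q_u,F_u)$ that satisfy our assumptions with the same $n$ and $\nu$, such that the parameter set and the maps $u\mapsto c_u$ and $(u,x)\mapsto\nabla F_u(x)$ are definable. The structure is *polynomially bounded* if each definable function of one variable is eventually bounded by a power.

The real field with all real power functions is o-minimal and polynomially bounded [15]. The real field with the exponential function is o-minimal [27]. The standard barriers for power cones with fixed exponents, and for exponential cones [5], have gradients definable in these two structures respectively. In either case, the strictly feasible conic programs of fixed dimensions that satisfy our assumptions form one definable family, with the data as parameters.

## 4. The central path in Cholesky coordinates

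We first bound the change in $U$ along a $C^1$ curve $y(s)$ in $\operatorname{int}Q$. Put $V(s)=U(y(s))$ and $K=\dot VV^{-1}$. Differentiating $H=V^TV$ and using (5), we obtain

$$K+K^T=V^{-T}\dot HV^{-1},\qquad\|K+K^T\|\le2\|\dot y\|_y. \tag{7}$$

Since $K$ is triangular, $\|K+K^T\|_F^2\ge2\|K\|_F^2$. Hence $\|K\|\le\sqrt{2n}\,\|\dot y\|_y$. For a fixed vector $v\ne0$, (7) also gives $|\frac d{ds}\log\|Vv\||\le\|\dot y\|_y$. So if two points $y,y'$ are joined by a curve with $\int\|\dot y\|_y\,ds\le L$, integration yields

$$\|U(y)U(y')^{-1}\|\le e^L,\qquad\|U(y)U(y')^{-1}-I\|\le\sqrt{2n}\,Le^L. \tag{8}$$

Write $x_t=x(\mu_t)$ and $U_t=U(x_t)$. Suppose that $\lambda(x;\mu_t)\le\tau\le0.01$. By (F1) and (F2), the vector $x-x_t$ has norm at most $\tau/(1-2\tau)\le1.03\tau$ at each point of the segment from $x$ to $x_t$. Applying (8) to this segment gives the following result.

**Lemma 2.** *If $\lambda(x;\mu_t)\le\tau\le0.01$, then each of*

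$$\|U_t(x-x_t)\|,\qquad\|U(x)U_t^{-1}-I\|,\qquad\|U_tU(x)^{-1}-I\|$$

*is at most $2\sqrt n\,\tau$.*

We now turn to the path itself. Differentiating $c/\mu_t+\nabla F(x_t)=0$ gives

$$\dot x_t=hH(x_t)^{-1}c/\mu_t. \tag{9}$$

The two functions on which our analysis rests are

$$b(t)=U_t\dot x_t,\qquad B(t)=\dot U_tU_t^{-1}.$$

They are continuous, and (5)–(7) show that

$$\|b(t)\|\le1/10,\qquad\|B(t)+B(t)^T\|\le1/5. \tag{10}$$

In particular, all their entries lie in $[-1/5,1/5]$, for any data. For an interval $J$, define

$$\operatorname{osc}(J)=\sup_{t,t'\in J}\ \max\big(\|b(t)-b(t')\|,\ \|B(t)-B(t')\|\big).$$

For $s\ge0$, the change of coordinates and the scaled displacement over $[t,t+s]$ are

$$W(t,s)=U_tU_{t+s}^{-1},\qquad Z(t,s)=U_t(x_{t+s}-x_t)=\int_0^sW(t,r)\,b(t+r)\,dr.$$

From (8), (10) and $e^{1/10}\le2^{1/6}$, we have

$$\|W(t,s)^{\pm1}\|\le e^{s/10}\le2^{s/6},\qquad\|Z(t,s)\|\le2^{s/6}-1. \tag{11}$$

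The definitions also give

$$Z(t,2s)=Z(t,s)+W(t,s)Z(t+s,s). \tag{12}$$

At points of the path, the prediction (3) is exact when $Z(t,s)$ does not depend on $t$. The next lemma bounds this dependence.

**Lemma 3.** *If an interval $J$ contains $[t,t+S]$ and $[t',t'+S]$, then*

$$\|Z(t,S)-Z(t',S)\|\le S\,2^{S/6}\operatorname{osc}(J).$$

*Proof.* Let $\eta=\operatorname{osc}(J)$ and $0\le s\le S$. Differentiating $W(t,r)W(t'+r,s-r)$ with respect to $r$ and integrating, we find

$$W(t,s)-W(t',s)=\int_0^sW(t,r)\,[B(t'+r)-B(t+r)]\,W(t'+r,s-r)\,dr.$$

By (11), this has norm at most $\eta se^{s/10}$. The integral formula for $Z$ and (10) now give

$$\|Z(t,S)-Z(t',S)\|\le\eta\int_0^S(1+s/10)e^{s/10}\,ds=\eta Se^{S/10}.\qquad\square$$

## 5. A uniform bound on the number of transitions

A prediction over $S$ short steps will succeed when the oscillation is at most $2^{-3S}$. Accordingly, set

$$S_0=18+\lceil\log_2n\rceil.$$

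For $S\ge S_0$, let $\mathcal K(S)$ be the largest number of pairwise disjoint intervals $J$ that have length at least $S$ and satisfy $\operatorname{osc}(J)>2^{-3S}$.

Suppose that a finite set $\Sigma\subset\mathbb R$ and a number $\Lambda$ have the property that $\operatorname{osc}(J)\le2^{-3S}$ whenever $\operatorname{dist}(J,\Sigma)\ge\Lambda S$. At most $2\Lambda+2$ disjoint intervals of length at least $S$ can meet a given interval of length $2\Lambda S$. Therefore

$$\mathcal K(S)\le(2\Lambda+2)\,|\Sigma|. \tag{13}$$

The right-hand side is independent of $S$. To use it, we need the oscillation to decay exponentially with the distance from $\Sigma$.

**Theorem 1.** *Suppose that $\nabla F$ is rational of degree $d$ and that the central curve has degree $\delta$. There is a nonempty set $\Sigma\subset\mathbb R$ of $O(n^3d\delta)$ points such that each interval $J$ with $R=\operatorname{dist}(J,\Sigma)\ge140\sqrt\nu\,\delta$ satisfies*

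$$\operatorname{osc}(J)\le C_1n\exp\Big(-\frac R{44\sqrt\nu\,\delta}\Big), \tag{14}$$

*where $C_1$ is an absolute constant. Consequently, $\mathcal K(S)=O(\sqrt\nu\,n^3d\,\delta^2)$ for all $S\ge S_0$.*

*Proof.* Let $X$ be the compact Riemann surface obtained by normalizing the projective closure of $\mathcal C$. Consider a quotient of polynomials of degree at most $k$ in $(x,\mu)$ whose denominator is not identically zero on $\mathcal C$. It defines a meromorphic function on $X$ that is either constant or takes each value, including $\infty$, at most $k\delta$ times.

*The squared entries are meromorphic on $X$.* Write $H=A/p^2$, where the entries of $A$ are polynomials of degree at most $2d$. Let $v_i$ be the last column of the adjugate of the leading $i\times i$ block of $A$, padded with zeros. Its entries have degree at most $2nd$. On $\operatorname{int}Q$, the vector $v_i$ is $H$-orthogonal to the first $i-1$ coordinate vectors, and its $i$th entry is positive. Hence the $i$th column of $U^{-1}$ is $v_i/\|v_i\|_x$. By (7) and (9),

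$$b_i^2=\frac{h^2(c^Tv_i)^2}{\mu^2\,v_i^THv_i},\qquad (B+B^T)_{ij}^2=\frac{\big(D^3F(x)[\dot x,v_i,v_j]\big)^2}{(v_i^THv_i)(v_j^THv_j)},$$

where $\dot x=hp^2\operatorname{adj}(A)c/(\mu\det A)$.

Since $B$ is triangular, it follows that the square $\varphi$ of any entry of $b$ or $B$ is a quotient of polynomials of degree $O(nd)$. The denominators do not vanish on the path. Thus we have $O(n^2)$ meromorphic functions $\varphi$ on $X$. By (10), each takes values in $[0,1]$ along the path.

*The set $\Sigma$.* Call a point of $X$ exceptional if any of the following holds:

- it lies at infinity;
- $\mu\,p\det A$ vanishes there;
- one of the nonconstant functions $\varphi$ takes the value $1$, $2$ or $\infty$ there.

There are $O(n^3d\delta)$ exceptional points. At any other point, the implicit function theorem applies to $c/\mu+g/p=0$, so $\mu$ is a local coordinate on $X$. Let $\Sigma$ consist of $0$ and all real $t$ for which $\mu_t$ equals the value of $|\mu|$ at some exceptional point.

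*Continuation to a strip.* Let $I$ be a component of $\mathbb R\setminus\Sigma$, and let $\mathcal A$ be the annulus of complex numbers with modulus in $\{\mu_t:t\in I\}$. No exceptional point lies over $\mathcal A$. Therefore the part of $X$ over $\mathcal A$ is an unbranched covering with at most $\delta$ sheets.

The strip $\{t\in\mathbb C:\operatorname{Re}t\in I\}$ is simply connected. So the map $t\mapsto\mu_0e^{ht}$ lifts to a holomorphic map from the strip to $X$ that extends the central path. If the component of the covering that contains the path has $q$ sheets, the lift has period $\mathrm iT$, where

$$T=2\pi q/|h|\le22\pi\sqrt\nu\,\delta. \tag{15}$$

Each nonconstant $\varphi$ thus becomes a holomorphic function on the strip that has period $\mathrm iT$ and omits the values $1$ and $2$.

*From real bounds to complex bounds.* Schottky's theorem [6, Chap. XII] states that a holomorphic function $f$ on a disc that omits $0$ and $1$, and has $|f|\le1$ at the center, is bounded by an absolute constant on the closed concentric disc of half the radius.

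Let $\tau\in I$ satisfy $\operatorname{dist}(\tau,\Sigma)\ge T$. Apply the theorem to $\varphi-1$ on the disc of radius $T$ about $\tau$. The smaller disc contains a full period of the line $\operatorname{Re}t=\tau$. Hence $|\varphi|\le C_0$ on that whole line, with $C_0$ absolute. In the Laurent expansion

$$\varphi(t)=\sum_{k\in\mathbb Z}a_ke^{2\pi kt/T},$$

Cauchy's estimate gives $|a_k|e^{2\pi k\tau/T}\le C_0$ for all such $\tau$.

*Exponential decay.* Let $J\subset I$ be at distance $R\ge140\sqrt\nu\,\delta\ge2T$ from $\Sigma$, and let $t\in J$. Use $\tau=t+(R-T)$ for $k>0$ and $\tau=t-(R-T)$ for $k<0$. Then

$$|\varphi(t)-a_0|\le2C_0\sum_{k\ge1}e^{-2\pi k(R-T)/T}\le3C_0e^{-\pi R/T}.$$

So each $\varphi$, constant or not, varies by at most $\beta=6C_0e^{-\pi R/T}$ on $J$.

Let $\psi$ be the entry whose square is $\varphi$. If $\psi$ has constant sign on $J$, it varies by at most $\sqrt\beta$. Otherwise it vanishes somewhere in $J$, and then $|\psi|\le\sqrt\beta$ throughout $J$. In both cases it varies by at most $2\sqrt\beta$. Hence $\operatorname{osc}(J)\le2n\sqrt\beta$, and (14) follows from (15).

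Finally, $n\le2^S$ for $S\ge S_0$. Thus (14) allows us to take $\Lambda=O(\sqrt\nu\,\delta)$ in (13). $\square$

The only information about size that entered this proof was (10), which comes from self-concordance. This is why the coefficients of $p$, $g$ and $c$ do not appear in the result. The same bound (10) suffices for definable families.

**Theorem 2.** *For each definable family there is a constant $C$ such that, for every member of the family, every $\mu_0>0$ and every $S\ge S_0$, we have $\mathcal K(S)\le C\,2^{3S}$. If the structure is polynomially bounded, $C$ can be chosen so that $\mathcal K(S)\le C$.*

*Proof.* Differentiation, Cholesky factorization and the solution of $c_u+\mu\nabla F_u(x)=0$ all preserve definability. So each entry of $b(t)$ and $B(t)$ has the form $\psi(u,\mu_t)$, where $\psi$ is definable, continuous in $\mu$, and bounded by $1/5$ in absolute value. Write $\mathcal D=\mu\,\partial/\partial\mu$.

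By smooth cell decomposition [8, Chaps. 3 and 7], there is an integer $M$ with the following property. For each $u$, we can remove $M$ points from $(0,\infty)$ so that, on each remaining interval, every $\psi(u,\cdot)$ is $C^1$ and $\mathcal D\psi$ is monotone and of constant sign. Let $\Sigma$ be the corresponding set of values of $t$.

Each entry has total variation at most $M+1$. If $\operatorname{osc}(J)>2^{-3S}$, then some entry varies by more than $2^{-3S}/n$ on $J$. The first claim follows.

For the second claim, fix an entry $\psi$. For $\rho>1$, consider all pairs $(u,\mu)$ such that on $(\mu/\rho,\mu\rho)$ the function $\psi(u,\cdot)$ is $C^1$, with $\mathcal D\psi$ monotone and of constant sign. Let $\omega(\rho)$ be the supremum of $|\mathcal D\psi(u,\mu)|$ over these pairs. The function $\omega$ is definable and nonincreasing.

For each such pair, $|\mathcal D\psi|$ is at least $|\mathcal D\psi(u,\mu)|$ throughout one of the intervals $(\mu/\rho,\mu)$ and $(\mu,\mu\rho)$. Integrating with respect to $\log\mu$ gives $\omega(\rho)\le1/\log\rho$.

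It follows that the definable function $y\mapsto\inf\{\rho>1:\omega(\rho)\le1/y\}$ is finite for $y>0$. By polynomial boundedness, it is less than $y^k$ for some $k$ and all large $y$. Therefore $\omega(\rho)\le\rho^{-1/k}$ for all large $\rho$. We may use the same $k$ for all entries. Then there is an $R_0$, depending only on the family, such that

$$\Big|\frac d{dt}\psi(u,\mu_t)\Big|\le|h|\,e^{-|h|\operatorname{dist}(t,\Sigma)/k}\qquad\text{whenever }\operatorname{dist}(t,\Sigma)\ge R_0.$$

Integrating over an interval $J$ at distance $R\ge R_0$ from $\Sigma$, we obtain $\operatorname{osc}(J)\le2nk\,e^{-|h|R/k}$. Thus (13) holds with $\Lambda$ and $|\Sigma|$ depending only on the family. $\square$

## 6. Rapid convergence without a threshold

The algorithm works at levels $\ell=0,1,2,\dots$. At level $\ell$ it tries to increase $t$ by $S_\ell=2^\ell S_0$. At level $0$ it takes short steps. At higher levels it predicts the new point from a stored estimate $z_\ell$ of $Z(t,S_\ell)$. An accepted step refreshes $z_\ell$ and, by way of (12), supplies $z_{\ell+1}$.

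In the description below, $\mathrm{Center}(x,t,S)$ applies unit Newton steps to $P(\cdot;\mu_t)$, starting from $x$, and returns the first point whose decrement is at most $2^{-5S}$.

**Algorithm CX** (Cholesky extrapolation)

Given $\varepsilon\in(0,1/16]$, $\mu_0>0$, and $x$ with $\lambda(x;\mu_0)\le0.1$, set $N\leftarrow|h|^{-1}\log(1/\varepsilon)$, $t\leftarrow0$ and $\ell\leftarrow0$. While $t<N$, perform the following iteration.

1. Set $S\leftarrow S_\ell$ and $x\leftarrow\mathrm{Center}(x,t,S)$.
2. If $\ell=0$, let $y$ be the result of $S$ short steps from $x$. Otherwise set $y\leftarrow x+U(x)^{-1}z_\ell$.
3. If $\ell\ge1$ and either $y\notin\operatorname{int}Q$ or $\lambda(y;\mu_{t+S})>2^{-S}$, *reject*: set $\ell\leftarrow\ell-1$ and end the iteration.
4. Otherwise *accept*: set $y\leftarrow\mathrm{Center}(y,t+S,S)$, and then
$$z_\ell\leftarrow U(x)(y-x),\qquad z_{\ell+1}\leftarrow z_\ell+U(x)U(y)^{-1}z_\ell.$$
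5. Set $x\leftarrow y$, $t\leftarrow t+S$ and $\ell\leftarrow\ell+1$.

For $h<0$, the stopping test is equivalent to $\mu_t\le\varepsilon\mu_0$. By (F2), the final point then satisfies $c^Tx-f^*\le2\nu\varepsilon\mu_0$.

An iteration at a level $\ell\ge1$ starts with decrement at most $2^{-5S/2}$. By (F2), Step 1 takes at most two Newton steps and Step 4 at most three. So the iteration costs $O(1)$ evaluations and $O(n^2)$ further operations. An iteration at level $0$ costs $O(S_0)$ evaluations.

We show next that a rejection can occur only if $b$ or $B$ has changed.

**Lemma 4.** *Consider an iteration at level $\ell\ge1$ that starts at $t$, and let $S=S_\ell$. Suppose that $z_\ell$ was last assigned in an iteration that started at $t'$. If $\operatorname{osc}([t',t+S])\le2^{-3S}$, then the step is accepted.*

*Proof.* The iteration that assigned $z_\ell$ had length $S'=S$ or $S'=S/2$. Let $x'$ and $y'$ be its two centered endpoints, and put

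$$\Gamma=2^{S'/6}\ge8,\qquad\sigma=2^{-9S'/2},\qquad Z=Z(t',S'),\qquad W=W(t',S').$$

Since $2\sqrt n\le2^{S'/2}$, the three quantities in Lemma 2 are at most $\sigma$ at both endpoints. We have

$$U_{t'}(y'-x')=Z+WU_{t'+S'}(y'-x_{t'+S'})-U_{t'}(x'-x_{t'}).$$

By (11), this vector is within $(\Gamma+1)\sigma$ of $Z$ and has norm at most $\Gamma$. Put $z=U(x')(y'-x')$ and $\widehat W=U(x')U(y')^{-1}$. Lemma 2 and (11) give

$$\|z-Z\|\le3\Gamma\sigma,\qquad\|z\|\le\Gamma,\qquad\|\widehat W-W\|\le3\Gamma\sigma.$$

Consequently

$$\|(z+\widehat Wz)-(Z+WZ)\|\le3\Gamma\sigma+6\Gamma^2\sigma\le\Gamma^3\sigma=2^{-4S'}\le2^{-2S}.$$

Let $\eta=2^{-3S}$. If $S'=S$, then $z_\ell=z$, which is within $2^{-2S}$ of $Z(t',S)$. If $S'=S/2$, then $z_\ell=z+\widehat Wz$, and (12) and Lemma 3 show that

$$\|Z+WZ-Z(t',S)\|\le\Gamma\cdot S'\Gamma\eta\le S2^{S/6}\eta.$$

In either case, another application of Lemma 3 gives

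$$\|z_\ell-Z(t,S)\|\le2^{-2S}+2S2^{S/6}\eta\le2\cdot2^{-2S}. \tag{16}$$

In particular, $\|z_\ell\|\le2^{S/6}$ by (11).

Now let $x$ and $y$ be the points in Step 2 of the current iteration. Then

$$U_t(y-x_{t+S})=U_t(x-x_t)+\big(U_tU(x)^{-1}-I\big)z_\ell+\big(z_\ell-Z(t,S)\big).$$

By Lemma 2, the first two terms have total norm at most $2^{-9S/2}(1+2^{S/6})\le2^{-2S}$. Using (16) and (11), we obtain

$$\|y-x_{t+S}\|_{x_{t+S}}\le3\cdot2^{S/6}\,2^{-2S}.$$

By (F1) and (F3), $y\in\operatorname{int}Q$ and $\lambda(y;\mu_{t+S})\le4\cdot2^{-11S/6}\le2^{-S}$. $\square$

We can now prove the main result.

**Theorem 3.** *Under the assumptions of Sect. 3, and for either sign of $h$, Algorithm CX terminates. The number $E$ of evaluations satisfies the following bounds.*

*(i) For every barrier, $E=O(\sqrt\nu\log(1/\varepsilon)+\log n)$.*

*(ii) If $\nabla F$ is rational of degree $d$ and the central curve has degree $\delta$, then*

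$$E=O\big(\sqrt\nu\,n^3d\,\delta^2\log(n\nu\log(1/\varepsilon))\big).$$

*(iii) On a family definable in a polynomially bounded o-minimal structure, $E\le C\log\log(1/\varepsilon)$.*

*(iv) On a family definable in any o-minimal structure, $E\le C\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

*The constants in (i) and (ii) are absolute. In (iii) and (iv), $C$ depends on the family, but not on the member, the starting point, $\mu_0$ or $\varepsilon$.*

*Proof.* Each acceptance increases $t$ by at least $S_0$, and there are never more rejections than acceptances. So the algorithm terminates.

Let $r_\ell$ be the number of rejections at level $\ell$. Fix $\ell\ge1$ and put $S=S_\ell$. Let $t_k$ be the value of $t$ at the $k$th rejection at this level. Let $t_k'$ be the starting value of the iteration that assigned the vector $z_\ell$ used in that rejection. Then $t_k\ge t_k'+S/2$.

After a rejection, the algorithm can return to level $\ell$ only through an acceptance at level $\ell-1$, which reassigns $z_\ell$. Hence

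$$t_{k+1}'\ge t_k,\qquad t_{k+1}\ge t_k+S/2.$$

Since every $t_k$ is less than $N$, it follows that $r_\ell\le2N/S$.

By Lemma 4, each interval $J_k=[t_k',t_k+S]$ has oscillation greater than $2^{-3S}$, and its length is at least $S$. Moreover $t_{k+4}'\ge t_{k+3}>t_k+S$, so $J_1,J_5,J_9,\dots$ are disjoint. We conclude that

$$r_\ell\le\min\big(2N/S_\ell,\ 4\mathcal K(S_\ell)\big). \tag{17}$$

An iteration at level $\ell\ge1$ requires $S_{\ell-1}\le t<N$, so only $O(\log N)$ levels occur. The number of acceptances equals the number of rejections plus the final level. There are $1+r_1$ iterations at level $0$. Therefore

$$E=O\Big(S_0(1+r_1)+\log N+\sum_{\ell\ge1}r_\ell\Big). \tag{18}$$

By (6), $N$ lies between $10\sqrt\nu\log(1/\varepsilon)$ and $11\sqrt\nu\log(1/\varepsilon)$. The first bound in (17) gives $E=O(N+S_0)$, which is (i).

If $\mathcal K(S)\le\bar K$ for all $S\ge S_0$, the second bound in (17) gives

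$$E=O\big((1+\bar K)(S_0+\log N)\big).$$

Parts (ii) and (iii) now follow from Theorems 1 and 2.

For (iv), we allow constants to depend on the family. By Theorem 2, $r_1=O(1)$, and the levels with $S_\ell\le\frac16\log_2N$ contribute $O(\sqrt N)$ to the sum in (18). By the first bound in (17), the other levels contribute at most $24N/\log_2N$. $\square$

Because $\mu$ may also increase, the theorem applies to the usual initialization phase [19, 20] as well. For bounded $Q$ and $\hat x\in\operatorname{int}Q$, let $\alpha\in(0,1]$ be the largest number such that $\hat x-\alpha(y-\hat x)\in Q$ for all $y\in Q$. Let $\Delta=\max_{y\in Q}c^Ty-f^*$.

**Corollary 1.** *Suppose that $Q$ is bounded and is described by either*

*(a) a linear matrix inequality of order $m$, or*

*(b) $m$ convex quadratic or second-order cone constraints.*

*Let $\hat x$ be any strictly feasible point and let $\varepsilon\in(0,1)$. Two runs of Algorithm CX with the logarithmic barrier find $x\in Q$ with $c^Tx-f^*\le\varepsilon\Delta$ in at most*

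$$C\log\log\frac{16}{\alpha\varepsilon}$$

*evaluations, where $C=m^{O(n)}$ in case (a) and $C=(m+n)^{O(\min(m,n))}$ in case (b).*

*Proof.* We may assume $c\ne0$. The point $\hat x$ lies on the central path for the objective $\hat c=-\nabla F(\hat x)$, at $\mu_0=1$. By (F4) and the definition of $\alpha$, this objective varies by at most $2\nu/\alpha$ over $Q$. By (F1), $\|\hat c\|_x^*\le\nu/\alpha$ for all $x\in\operatorname{int}Q$.

Run the algorithm on $\hat c$ with $h>0$, and stop at the first accepted point with $\|\nabla F(x)\|_x^*\le1/20$. Since $\|\nabla F(x)\|_x^*\le\lambda(x;\mu_t)+\nu/(\alpha\mu_t)$, this happens at the latest when $\mu_t\ge40\nu/\alpha$.

Now use the objective $c$, with $\mu_0=20\|c\|_x^*$. Then $\lambda(x;\mu_0)\le0.1$, and $\mu_0\le10\Delta$ by (F1). By (F2), it suffices to reduce $\mu$ by the factor $\varepsilon/(20\nu)$.

Theorem 3(ii) applies to both runs. We have $\nu,d\le m$ in case (a), where boundedness forces $m\ge2$, and $\nu,d\le2m$ in case (b). Lemma 1 gives the stated values of $C$. $\square$

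## 7. Two lower bounds

For a fixed problem with rational $\nabla F$, Algorithm CX uses $O(\log\log(1/\varepsilon))$ arithmetic operations, square roots and comparisons. Indeed, the numbers $e^{hS_\ell}$ and $2^{-S_\ell}$ cost one squaring per level. The classical argument of Liouville shows that this order cannot be improved; compare [22].

**Proposition 1.** *Consider the problem of maximizing $v$ subject to $w\ge v^2$ and $2v\ge w^2$. Suppose that an algorithm starts from a fixed finite set of rational numbers and uses arithmetic operations, square roots and comparisons, with $\varepsilon$ appearing only in comparisons. To approximate the optimal value within $\varepsilon$, it needs at least $\frac12\log_2\log(1/\varepsilon)-C$ operations, where $C$ depends only on the initial numbers.*

*Proof.* The optimal value is $2^{1/3}$. After $k$ operations, the computed numbers lie in a field of degree $2^j$ over $\mathbb Q$, with $j\le k$. So none of them equals $2^{1/3}$.

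One operation at most doubles the largest logarithmic Weil height and adds $\log2$ to it. A nonzero algebraic number of degree $D$ and logarithmic height $L$ has modulus at least $e^{-DL}$. Both facts are in [26, Chap. 3]. The error has degree at most $3\cdot2^k$ and height at most $C'2^k$, so it is at least $\exp(-3C'4^k)$. $\square$

The second bound shows why the geometry used for linear programming does not suffice. For $a>0$, consider

$$\min\ w\quad\text{subject to}\quad w-v^2\ge0,\quad v-a\ge0. \tag{19}$$

At the solution $(a,a^2)$, the two constraint gradients are independent and the multipliers $(1,2a)$ are positive. The second-order condition holds vacuously. Thus (19) satisfies the assumptions of [28].

At any point $(v,w)$, the multipliers that make the Lagrangian stationary are $(1,2v)$. The complementarity products are therefore

$$\pi_1=w-v^2,\qquad\pi_2=2v(v-a),$$

and the central path is given by $\pi_1=\pi_2=\mu$. For $\gamma\ge1$, the wide neighborhood $\mathcal N_\gamma$ consists of the strictly feasible points with $1/\gamma\le\pi_1/\pi_2\le\gamma$.

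**Proposition 2.** *Let $\varepsilon\in(0,1/16]$ and $a=\sqrt\varepsilon$. Any polygonal path in $\mathcal N_\gamma$ from a point with $v=1$ to a point with objective error at most $\varepsilon$ has at least*

$$\frac{\log(1/(4\varepsilon))}{2\log(8\gamma^2)}$$

*segments.*

*Proof.* The last point has $v^2\le2a^2$, so we may truncate the path where it first reaches $v=2a$. Consider a segment from $x=(v,w)$ to $x'=(v',w')$ with $\tau=v'/v<1$. The point $x''=\tau x+(1-\tau)x'$ has first coordinate at most $2\tau v$. Since $\pi_1$ is concave and positive, and $\pi_2(x)\ge v^2$, we have

$$\tau v^2/\gamma\le\tau\pi_1(x)\le\pi_1(x'')\le\gamma\pi_2(x'')\le8\gamma\tau^2v^2.$$

Hence $\tau\ge1/(8\gamma^2)$. Since $v$ must fall from $1$ to $2\sqrt\varepsilon$, the claim follows. $\square$

This is a finite-accuracy form of the obstruction found in [18]. On the same problems, started from the central point with $v=1$, Algorithm CX needs $O(\log\log(1/\varepsilon))$ evaluations with an absolute constant. There is no conflict, because the algorithm tests only the endpoints of a step. The segment between them may leave $\mathcal N_\gamma$.

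## 8. Discussion

Theorem 3 does not say that fast convergence sets in at a value of $\mu$ that is independent of the data. In (19), the path changes character near $\mu=a^2$, which can be arbitrarily small. The local theory describes what happens after the last such change. We have shown that, for rational barrier gradients and polynomially bounded families, the number of changes is uniformly bounded and the same fast rate is available between any two of them.

On such a stretch, $b$ and $B$ are nearly constant. If they were exactly constant, we would have $\dot x_{t+s}=U_t^{-1}e^{-sB}b$, and the path would be an orbit of a one-parameter group of affine maps. The eigenvalues of $-B/h$ would then determine the powers of $\mu$ that occur in $x(\mu)$. The predictor (3) follows such an orbit without computing these powers, which is why it needs neither a ramification index nor higher derivatives.

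The results have several limitations. The local theorem of [28] applies to nonconvex problems, whereas ours need convexity and self-concordance. Our bounds count evaluations in exact arithmetic, and we have not analyzed rounding errors or tested the method numerically. We do not know whether part (iv) of Theorem 3 can be improved for exponential cones.

Finally, $\delta$ is in general exponential in the dimensions, so for large problems at moderate accuracy part (i) of Theorem 3 is the better bound. The results of [2] suggest that some exponential dependence is necessary. They do not prove it for Algorithm CX, whose steps can leave the neighborhoods considered there.
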